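\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathrm{T}}

\title{Parameter Estimation of the Network of FitzHugh--Nagumo Neurons:\\
A Short Convergence Proof Based on the Invariance Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper concerns the speed-gradient algorithm of Rybalko and Fradkov, which estimates the parameters of an undirected network of identical, diffusively coupled FitzHugh--Nagumo neurons from scaled membrane potentials. Their theorem states that the estimates converge to the true values if the regressor is persistently exciting and the coupling strength is below an explicit bound. A short self-contained proof of this theorem is given. The network, the filters and the estimator are treated as one autonomous system. Along a limit solution of this system the parameter error is constant and orthogonal to the regressor, so it vanishes by the definition of persistent excitation. The Barbalat lemma, lemmas on exciting signals and estimates of the parameter drift are not needed. The same proof accounts for the initial transient of the filters. It also shows that the bound on the coupling strength can be dropped when the coupling coefficient between recovery variables is nonnegative. Persistent excitation is assumed throughout.
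\end{abstract}

\section{Introduction}

A neuron model can be compared with recorded activity only after its parameters have been found, and usually just a part of its state can be recorded. Estimation algorithms with a mathematical guarantee of convergence are therefore valuable. Such a guarantee is easier to check and to carry over to other models when its proof is short.

This paper deals with networks of FitzHugh--Nagumo (FHN) models \citep{fitzhugh,nagumo} with the diffusive coupling of \citet{omelchenko}, which involves both state variables. Networks of this kind have been used, for example, to reproduce synchronization phenomena related to epileptic seizures \citep{gerster}.

An identification algorithm based on filtering and the speed-gradient method was designed for two neurons by \citet{rf23} and for any number of neurons by \citet{rf25}. The main theorem of the latter work guarantees convergence under persistent excitation (PE) and a bound on the coupling strength. Its proof combines an energy estimate for the network, a Lyapunov functional, the Barbalat lemma and a lemma on PE signals taken from the former work. Bounded disturbances are the subject of \citet{rf26}. For a single neuron and a different estimator, \citet{nechaeva} kept track of the exponentially decaying residual that filtering leaves in the regression.

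Convergence of gradient estimators with a general bounded PE regressor is classical \citep{sondhi,anderson,morgan,sastry}; see \citet{chitour} for worst-case rates. The difficulty in this theory is that the PE condition tests the regressor against a \emph{constant} vector, whereas the parameter error moves.

Our approach rests on the observation that this difficulty need not arise for the FHN network. Here the regressor is generated by an autonomous system, so one can pass to a limit solution, along which the error does not move at all. The tool itself is old: it is the argument behind the invariance principle of \citet{barbashin} and \citet{lasalle}, which \citet{artstein} extended to nonautonomous equations. In synchronization-based identification it has been combined with a linear independence condition on the regressors \citep{yu}. Our contribution is the resulting short proof of the theorem of \citet{rf25}, under its original hypotheses and with the filter transient included. The model, the regression, the algorithm and the energy function all come from that work.

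\section{FHN neural network model}\label{sec:model}

Consider $N$ neurons with membrane potentials $u_k$ and recovery variables $v_k$. The measured signals are $y_k=cu_k$, where $c>0$ is unknown. In the variables $y_k,v_k$, $k=1,\dots,N$, the network is
\begin{equation}\label{FHN}
\begin{cases}
\dot y_k=y_k-\dfrac{y_k^3}{3c^2}-cv_k+cI_{ext}+Y_k,\\[2mm]
\dot v_k=\varepsilon\,(y_k/c-a-bv_k)+V_k,
\end{cases}
\end{equation}
with the couplings
\begin{equation}\label{coupling}
\begin{aligned}
Y_k&=\sigma\sum_{j=1}^N A_{kj}\bigl[B_{uu}(y_j-y_k)+cB_{uv}(v_j-v_k)\bigr],\\
V_k&=\sigma\sum_{j=1}^N A_{kj}\bigl[c^{-1}B_{vu}(y_j-y_k)+B_{vv}(v_j-v_k)\bigr].
\end{aligned}
\end{equation}
All coefficients are real constants, $b,\varepsilon,\sigma>0$, and $(A_{kj})$ is the adjacency matrix of a simple undirected graph.

Let us derive the regression. Put $S=\sum_k y_k$, $C=\sum_k y_k^3$, $G=\sum_k v_k$ and $p=d/dt$. Since $A_{kj}=A_{jk}$, the couplings cancel when \eqref{FHN} is summed over $k$:
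\[
\dot S=S-\frac{C}{3c^2}-cG+NcI_{ext},\qquad
(p+\varepsilon b)G=\frac{\varepsilon}{c}S-N\varepsilon a .
\]
Applying $p+\varepsilon b$ to the first equation eliminates $G$ and gives
\begin{equation}\label{summed}
\ddot S=\theta_1^*\dot S+\theta_2^*\dot C+\theta_3^*S+\theta_4^*C+\theta_5^*,
\end{equation}
where
\[
\bm\theta^*=\Bigl(1-\varepsilon b,\;\; -\frac1{3c^2},\;\; \varepsilon(b-1),\;\;
-\frac{\varepsilon b}{3c^2},\;\; Nc\varepsilon(a+bI_{ext})\Bigr)^{\T}
\]
is the vector to be estimated.

Derivatives are not measured, so the signals are passed through the filter $W(p)=1/D(p)$, where $D(p)=(\tau_1p+1)(\tau_2p+1)$ and $\tau_1,\tau_2>0$. The filtered signals $y^*=p^2WS$, $x_1=pWS$, $x_2=pWC$, $x_3=WS$, $x_4=WC$ satisfy
\begin{equation}\label{filters}
D(p)y^*=\ddot S,\quad D(p)x_1=\dot S,\quad D(p)x_2=\dot C,\quad D(p)x_3=S,\quad D(p)x_4=C.
\end{equation}
Define the regressor and the residual by
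\[
\bm z=(x_1,\,x_2,\,x_3,\,x_4,\,1)^{\T},\qquad \eta=y^*-\bm\theta^{*\T}\bm z .
\]
From \eqref{summed}, \eqref{filters} and $D(p)1=1$ we obtain
\begin{equation}\label{eta}
D(p)\eta=0 .
\end{equation}
The roots of $D$ are $-1/\tau_1$ and $-1/\tau_2$, so $\eta$ decays exponentially.

\begin{remark}
Arbitrary initial data are allowed in \eqref{filters}. This covers minimal realizations of the five filters started from any state. It also covers every realization started from rest, including the derivative-free one in \citet{rf25}. The proof in that work treats the regression as exact, which is the case $\eta\equiv0$.
\end{remark}

\section{Identification of FHN neural network model}

The estimate $\bm\theta(t)$ of $\bm\theta^*$ is tuned by the speed-gradient law
\begin{equation}\label{law}
\dot{\bm\theta}=-\bm\Gamma\,\delta\,\bm z,\qquad \delta=\bm\theta^{\T}\bm z-y^*,
\end{equation}
where $\bm\Gamma$ is a constant symmetric positive definite matrix. The regressor satisfies the PE condition if there are $L,\alpha,t_0>0$ such that
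\begin{equation}\label{PE}
\int_t^{t+L}\bm z(s)\bm z(s)^{\T}ds\geqslant\alpha\bm I\qquad\text{for all }t>t_0 .
\end{equation}
Write $\bm y=(y_1,\dots,y_N)^{\T}$, $\bm v=(v_1,\dots,v_N)^{\T}$, and let $|\cdot|$ be the Euclidean norm. Let $r$ be any number such that
\begin{equation}\label{r}
R(\bm y,\bm v):=\frac1\sigma\sum_{k=1}^N(y_kY_k+v_kV_k)\leqslant r\bigl(|\bm y|^2+|\bm v|^2\bigr)
\qquad\text{for all }\bm y,\bm v .
\end{equation}
The quadratic form $R$ vanishes when all neurons are in the same state, so $r\geqslant0$. We write the condition $\sigma<\varepsilon b/r$ as $\sigma r<\varepsilon b$, which also makes sense for $r=0$.

\begin{theorem}[\citealp{rf25}]\label{main}
Suppose that $\sigma r<\varepsilon b$ and that the regressor $\bm z$ of a solution of \eqref{FHN}, \eqref{filters} satisfies \eqref{PE}. Then every solution of \eqref{law} satisfies $\bm\theta(t)\to\bm\theta^*$ as $t\to\infty$.
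\end{theorem}

The proof is given in Appendices \ref{appA} and \ref{appB}.

\begin{remark}\label{weaker}
The proof uses \eqref{r} only for $\bm y=\bm 0$. We have $R(\bm 0,\bm v)=-B_{vv}\,\bm v^{\T}\bm\Lambda\bm v$, where $\bm\Lambda\geqslant0$ is the Laplacian matrix of the graph. Hence Theorem \ref{main} remains true with
\[
r=\max\{0,-B_{vv}\}\,\lambda_{\max}(\bm\Lambda),
\]
whatever $B_{uu}$, $B_{uv}$ and $B_{vu}$ are. In particular, if $B_{vv}\geqslant0$, then PE implies convergence for every $\sigma>0$. Both coupling schemes simulated by \citet{rf25} are of this type: they have $B_{vv}=\cos(\pi/2-0.1)$ and $B_{vv}=0$.
\end{remark}

\section{Comparison with earlier proofs}

All the arguments compared here begin by bounding the trajectories and differentiating the squared parameter error. Some bound is needed, because for a general unbounded regressor \eqref{PE} does not imply convergence \citep[see][Remark 1.2]{chitour}. The arguments differ in what comes next.

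\citet{rf25} take four further steps. They show that $\delta$ is square integrable. They bound the derivative of $\delta^2$ through a bound on $\dot{\bm z}$. They apply the Barbalat lemma to get $\delta\to0$ and $\dot{\bm\theta}\to0$. Finally, they quote a separately proved lemma which converts these two limits and PE into $\bm\theta\to\bm\theta^*$.

Another route is through the classical exponential stability theorem for $\dot{\bm e}=-\bm\Gamma\bm z\bm z^{\T}\bm e$. That theorem already contains the convergence statement, so its proof has to be counted. The standard proofs freeze the error at the start of an excitation window and estimate the effect of its drift across the window, either directly or through an observability lemma \citep{sondhi,anderson,sastry}. The residual $\eta$ must then be carried through these estimates or treated as a perturbation.

In Appendix \ref{appA} these steps are replaced by the choice of one convergent subsequence. The drift and the residual are both exactly zero in the limit, so \eqref{PE} applies as it stands. The boundedness argument in Appendix \ref{appB} is the usual energy estimate for FHN networks \citep{steur,rf25}. It is shortened by completing a single square, in place of four Young inequalities with two adjustable constants.\footnote{The text of \citet{rf26} was not available to us, and the comparison does not cover it.}

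\section{Conclusion}

The convergence theorem for speed-gradient identification of the FHN network was reproved under its original assumptions of persistent excitation and $\sigma r<\varepsilon b$. The proof uses two differential inequalities, the Bolzano--Weierstrass theorem and basic facts about ordinary differential equations. It includes the filter transient, and it needs no bound on $\sigma$ when $B_{vv}\geqslant0$.

Like the original proof, it gives no convergence rate. It also relies on the parameters and the external current being constant, as they are in the theorem. For rates or time-varying inputs the classical estimates remain the appropriate tool.

\appendix

\section{Identification of an autonomous system by the speed-gradient method}\label{appA}

Consider an autonomous system with two outputs,
\begin{equation}\label{syst}
\dot{\bm x}=\bm F(\bm x),\qquad \bm z=\bm z(\bm x)\in\mathbb R^m,\qquad y^*=y^*(\bm x)\in\mathbb R,
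\end{equation}
where $\bm F$, $\bm z$ and $y^*$ are continuously differentiable on $\mathbb R^n$. Fix $\bm\theta^*\in\mathbb R^m$ and put $\eta=y^*-\bm\theta^{*\T}\bm z$.

\begin{theorem}\label{general}
Let $\bm x(t)$, $t\geqslant0$, be a bounded solution of \eqref{syst} along which $\eta$ decays exponentially and $\bm z$ satisfies \eqref{PE}. Then every solution of \eqref{law} tends to $\bm\theta^*$.
\end{theorem}

\begin{proof}
Equation \eqref{law} is linear in $\bm\theta$, so its solution exists for all $t\geqslant0$. Put $\bm e=\bm\theta-\bm\theta^*$ and $E=\bm e^{\T}\bm\Gamma^{-1}\bm e$. Since $\bm e^{\T}\bm z=\delta+\eta$, every solution of the autonomous system \eqref{syst}, \eqref{law} satisfies
\begin{equation}\label{Edot}
\dot E=-2\delta(\delta+\eta)\leqslant\tfrac12\eta^2 .
\end{equation}
Along the given solution the nonnegative function $E(t)+\frac12\int_t^\infty\eta^2ds$ is therefore nonincreasing. Hence $E(t)$ has a finite limit $E_\infty$, and $\bm X=(\bm x,\bm\theta)$ is bounded. It remains to show that $E_\infty=0$.

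Choose $t_j\to\infty$ such that $\bm X(t_j)$ converges. The vector field has a Lipschitz constant $\kappa$ on a closed ball containing the trajectory, so
\[
|\bm X(t_i+s)-\bm X(t_j+s)|\leqslant \exp(\kappa L)\,|\bm X(t_i)-\bm X(t_j)|,\qquad 0\leqslant s\leqslant L .
\]
Thus the solutions $\bm X(t_j+\cdot)$ converge uniformly on $[0,L]$ to a solution $\bar{\bm X}$ of the same system. Bars will denote values along $\bar{\bm X}$.

By construction $\bar\eta\equiv0$ and $\bar E\equiv E_\infty$, so the equality in \eqref{Edot} gives $\bar\delta\equiv0$. Then $\bar{\bm e}$ is constant by \eqref{law}, and $\bar{\bm e}^{\T}\bar{\bm z}=\bar\delta+\bar\eta\equiv0$. Inequality \eqref{PE} at $t=t_j$ passes to the limit, whence
\[
\alpha|\bar{\bm e}|^2\leqslant\int_0^L\bigl(\bar{\bm e}^{\T}\bar{\bm z}(s)\bigr)^2ds=0 .
\]
So $\bar{\bm e}=\bm 0$ and $E_\infty=0$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{appB}

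\begin{proposition}\label{bounded}
If $\sigma r<\varepsilon b$, then every solution of \eqref{FHN} exists and is bounded on $[0,\infty)$.
\end{proposition}

\begin{proof}
Put $\mu=\varepsilon b-\sigma r>0$ and $H=\frac12(|\bm y|^2+|\bm v|^2)$. By \eqref{FHN},
\[
\dot H=-\frac1{3c^2}\sum_{k}y_k^4-\varepsilon b|\bm v|^2+\sigma R(\bm y,\bm v)
+|\bm y|^2+\Bigl(\frac\varepsilon c-c\Bigr)\bm y^{\T}\bm v+\sum_k(cI_{ext}y_k-\varepsilon av_k).
\]
Here $\sum_ky_k^4\geqslant|\bm y|^4/N$ and $R(\bm 0,\bm v)\leqslant r|\bm v|^2$, while the quadratic form $R(\bm y,\bm v)-R(\bm 0,\bm v)$ contains only the monomials $y_jy_k$ and $y_jv_k$. Therefore, for some constant $K$,
\[
\dot H+\mu H\leqslant-\frac{|\bm y|^4}{3Nc^2}-\frac\mu2|\bm v|^2+K(1+|\bm y|)(|\bm y|+|\bm v|).
\]
Completing the square shows that the two terms containing $|\bm v|$ add up to at most $K^2(1+|\bm y|)^2/(2\mu)$. This leaves a quartic polynomial in $|\bm y|$ with negative leading coefficient, which is bounded above by a constant $\beta$. Thus $\dot H\leqslant\beta-\mu H$, and $H(t)\leqslant\max\{H(0),\beta/\mu\}$ as long as the solution exists. Hence the solution is bounded and extends to all $t\geqslant0$.
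\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{FHN}, the right-hand sides $\ddot S,\dot S,\dot C,S,C$ in \eqref{filters} are polynomials in $(\bm y,\bm v)$. So \eqref{FHN}, \eqref{filters} is a system of the form \eqref{syst}, whose state consists of $\bm y$, $\bm v$, the five filtered signals and their first derivatives. This state is bounded: $(\bm y,\bm v)$ is bounded by Proposition \ref{bounded}, and then \eqref{filters} are exponentially stable linear equations with bounded inputs. The residual decays exponentially by \eqref{eta}, and \eqref{PE} holds by assumption. Theorem \ref{general} gives $\bm\theta(t)\to\bm\theta^*$.
\end{proof}

\end{document}
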